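# Graph Summarization in the Cut Norm Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph summary groups the n vertices of a graph into k supernodes and records the edge densities between them. Its ℓ₁ and ℓ₂-reconstruction errors can be minimized within a constant factor in polynomial time. We show that the *cut-norm error*, the worst error in counting the edges between two vertex sets, behaves very differently. When k is part of the input, minimizing it is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$, even on unweighted bipartite graphs. Equivalently, the best weak regularity partition with k parts is this hard to approximate. Allowing (1+ε)k supernodes, for small fixed ε, leaves the problem NP-hard within $\varepsilon^{-1/2+o(1)}$. For equitable partitions, the almost polynomial gap persists when $n^{1-\delta}$ parts compete against $n^{\delta}$. Under the Exponential Time Hypothesis, it also holds for k-summaries whose optimal error is at least $n^{2-\delta}$.**

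## I. Introduction

A summary of a large graph is useful to the extent that it answers questions about the graph. One basic question is how many edges run between two given sets of vertices. The largest error that a summary makes on such questions is its *cut-norm error*. Partitions with small cut-norm error are the weak regularity partitions of Frieze and Kannan [4].

LeFevre and Terzi [3] proposed summaries made of supernodes and built them heuristically. Riondato, García-Soriano and Bonchi [1] reduced the task to k-means and k-median, obtaining constant-factor approximations for the ℓ₁ and ℓ₂-reconstruction errors. Their key lemma applies to a broad class of matrix norms, and their journal version [2] takes up the cut norm as a second objective. The cut norm of a given matrix can also be estimated within a constant factor [5]. It is therefore natural to expect a constant-factor approximation for the best summary in the cut norm.

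Earlier work leaves this possibility open. The guarantee in [4] is additive. The algorithms of [6], [7] compete with the best Szemerédi-regular partition of the input, but treat the number of parts and the accuracy as constants. The hardness results for checking regularity [8] and for co-clustering [9] concern exact solutions. We know of no earlier superconstant inapproximability result for this problem.

In this paper we show that, unless P = NP, no polynomial-time algorithm achieves the ratio $n^{1/(\log\log n)^c}$, for an absolute constant c. We also bound how much additional supernodes can help. In these NP-hard instances the optimal error is at most n. Under the Exponential Time Hypothesis (ETH), we obtain the same kind of gap with optimal error at least $n^{2-\delta}$.

The hardness comes from economies of scale. Take ℓ error vectors, each with entries ±1 on U coordinates. If their supports are disjoint, the matrix they form has cut norm of order ℓU. If they are orthogonal and share one support, its cut norm is at most $\sqrt\ell\,U$. Entrywise norms cannot tell these two matrices apart. A summary that is good in the cut norm must therefore make its errors in the same places, and we use this to enforce consistency between the answers to a system of constraints.

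Concave costs were used for conditional hardness of fair clustering by Chlamtáč, Makarychev and Vakilian [10]. Our decoding by short lists follows Dinur and Safra [11], whose method Hirahara [12] combined with the PCP that we use for Theorem 1. The new step is to realize a concave cost as the optimal summarization error of an unweighted graph.

## II. Problem definition

Let G = (V, E) be a simple graph with n vertices and adjacency matrix A. A *k-summary* is given by a partition of V into at most k *supernodes*. Let P be the matrix that averages a vector over each supernode. The *lifted matrix* PAP replaces each entry of A by the density of its block [1]. A partition is *equitable* if the sizes of its parts differ by at most one.

For a real matrix M, write $M(S,S')=\sum_{u\in S,v\in S'}M(u,v)$, and define

$$\|M\|_\square=\max_{S,S'}|M(S,S')|,\qquad \|M\|_{\infty\to1}=\max_{z,y\in[-1,1]^n}z^\top My,\qquad \|M\|_{2,1}=\sum_v\|M(\cdot,v)\|_2 .$$

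Splitting z and y into positive and negative parts gives

$$\|M\|_\square\le\|M\|_{\infty\to1}\le4\|M\|_\square. \tag{1}$$

We also use Khintchine's inequality [13]: for independent uniform signs $\xi_i$,

$$\mathbb E\Big|\sum_i\xi_ia_i\Big|\ge\|a\|_2/\sqrt2. \tag{2}$$

Applied to each column, it yields $\|M\|_{2,1}\le\sqrt2\,\|M\|_{\infty\to1}$.

*Problem 1 (Cut-norm summarization):* Given G and k, find a k-summary that minimizes the error $\|A-PAP\|_\square$. We denote the minimum by $\mathrm{OPT}_k$.

The densities are nearly the best weights for a given partition.

*Lemma 1:* If PBP = B, then $\|A-PAP\|_{\infty\to1}\le2\|A-B\|_{\infty\to1}$.

*Proof:* We have $A-PAP=(A-B)-P(A-B)P$, and the symmetric matrix P maps $[-1,1]^n$ into itself. ∎

## III. Limits on quality guarantees

We now state the main results. All graphs in them are simple and bipartite, and the threshold Θ > 0 is part of the input. We write $g(n)=n^{1/(\log\log n)^c}$, where c is a sufficiently large absolute constant.

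*Theorem 1:* Given G, k and Θ, it is NP-hard to distinguish $\mathrm{OPT}_k\le\Theta$ from $\mathrm{OPT}_k>g(n)\,\Theta$. If the Sliding Scale Conjecture holds, g(n) can be replaced by $n^{c'}$ for some c′ > 0.

*Theorem 2:* For every δ > 0 and every sufficiently small fixed ε > 0, it is NP-hard to distinguish $\mathrm{OPT}_k\le\Theta$ from $\mathrm{OPT}_{\lfloor(1+\varepsilon)k\rfloor}>\varepsilon^{-1/2+\delta}\,\Theta$.

*Theorem 3:* For every fixed δ ∈ (0, 1/2), it is NP-hard to distinguish the following cases.

- Some equitable partition with at most $n^\delta$ parts has error at most Θ.
- Every partition whose parts all have at least $\lfloor n^\delta\rfloor$ vertices has error greater than g(n)Θ. This includes every equitable partition with at most $n^{1-\delta}$ parts.

*Theorem 4:* Assume ETH and fix δ > 0. No polynomial-time algorithm approximates $\mathrm{OPT}_k$ within g(n), even on instances with $k\le n^\delta$ and $\mathrm{OPT}_k\ge n^{2-\delta}$.

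The error of a given summary can be estimated within a constant factor in polynomial time [5]. Up to that constant, these bounds therefore also apply to algorithms that output a summary.

**Connection with concave load minimization.** An instance of the *load problem* has m *items* and a set of *resources* t with positive integer weights $w_t$. Each item has between 1 and r *options*. An option is a nonempty set of at most q resources. An item *uses* t if t belongs to one of its options, and we discard resources that no item uses.

A *b-selection* picks b items and one option $o_i$ for each picked item i. The *load* $\ell_t$ is the number of picked items with $t\in o_i$. Let

$$F(b)=\min_{b\text{-selections}}\ \sum_t w_t\sqrt{\ell_t}.$$

The next theorem shows that summarization reproduces F up to constant factors. In its statement, "polynomial" refers to m, q, r and $\max_t w_t$.

*Theorem 5:* Every instance of the load problem determines polynomially bounded integers $\kappa\le10qrm$, $k_0\ge\kappa$ and $\lambda\ge16$ with the following property. Let T ≥ 1 and W ≥ λT be integers, and suppose that T = 1 or that every item has a single option. Then one can build, in time polynomial in the instance and in n, a simple bipartite graph on $n=mT+k_0W$ vertices and a number Δ ≥ TW such that:

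(i) For 1 ≤ b ≤ m,
$$\Delta F(b)/12\ \le\ \mathrm{OPT}_{\kappa+m-b}\ \le\ 8\Delta F(b).$$

(ii) If T = 1, some equitable partition into $k_0$ parts has error at most 8ΔF(m). Every partition whose parts all have at least λ vertices has error at least ΔF(m)/12.

We first describe the graph, and then prove one lemma for each direction.

**The graph.** Let h be the least power of two with h ≥ m. Put

$$L=hqm\max_tw_t,\qquad \Delta=hTW.$$

Since $\sqrt{\ell_t}\le\ell_t$ and $\sum_t\ell_t\le qm$, we have ΔF(b) ≤ LTW for all b.

For a resource t, let $h_t$ be the least power of two that is at least the number of items using t. Give each such item i its own row $H_t(i,\cdot)$ of the Sylvester Hadamard matrix of order $h_t$. These rows are orthogonal and have entries ±1.

Each item i has a set $Q_i$ of T vertices, called *probes*. All other vertices belong to *classes*:

- an *option class* $O_{i,o}$ of size W, for each option o of each item i;
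- a *resource class* $Y_{t,j}$ of size $w_thW/h_t$, for each resource t and each $j\in[h_t]$;
- two *anchor classes* of size 32mLW, for each item;
- a *tag class* of size W, for each class of the three preceding kinds.

The edges are given by the following complete bipartite graphs.

1. If i uses t, join $Q_i$ to $Y_{t,j}$ when $H_t(i,j)=1$.
2. If i uses t, join $O_{i,o}$ to $Y_{t,j}$ when either $t\notin o$ and $H_t(i,j)=1$, or $t\in o$ and $H_t(i,j)=-1$.
3. Join both anchors of i to $Q_i$ and to every $O_{i,o}$.
4. Join each tag to the class it was created for.

The graph is bipartite. One side consists of the resource classes, the anchors, and the tags of option classes.

Let κ be the number of classes. Since $\sum_th_t\le2qrm$, we have $\kappa\le2(rm+2qrm+2m)\le10qrm$. Every class size is a multiple of W. The total size of the classes is $k_0W$, where $k_0$ does not depend on T or W. Set $\lambda=16\kappa L^2+m+1$.

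A vertex u is adjacent to all or none of a class X, and we write $a(u,X)\in\{0,1\}$ accordingly. The construction has three properties.

**(P1)** Any two classes differ in their adjacency to some class. Indeed, a class with a tag is the only class adjacent to that tag, and distinct tags have distinct neighbors.

**(P2)** The vertices adjacent to both anchors of i are exactly those of $Q_i$ and of the classes $O_{i,o}$.

**(P3)** For $u\in Q_i$ and $u'\in O_{i,o}$, the difference $a(u,X)-a(u',X)$ equals $H_t(i,j)$ if $X=Y_{t,j}$ with $t\in o$. It equals −1 if X is the tag of $O_{i,o}$, and 0 for every other class.

**From selections to summaries.** Given a b-selection, make each class a supernode. For each picked item i, add $Q_i$ to the supernode $O_{i,o_i}$. Make each remaining $Q_i$ a supernode of its own. This partition has κ + m − b parts.

*Lemma 2:* If b ≥ 1 and the selection has cost F, then this partition and all its refinements satisfy $\|A-PAP\|_{\infty\to1}\le8\Delta F$.

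*Proof:* For each picked item i, replace the neighborhood of each vertex of $Q_i$ by that of $O_{i,o_i}$. Let B be the adjacency matrix of the resulting graph. Vertices in a common part have equal rows in B, so PBP = B. Moreover $A-B=D+D^\top$, where D is supported on the rows of the picked probes and is described by (P3).

Fix $z\in[-1,1]^n$ and let $\bar z_i=\sum_{u\in Q_i}z_u$, so that $|\bar z_i|\le T$. By Cauchy–Schwarz and orthogonality, the columns in the classes of resource t contribute to $\|z^\top D\|_1$ the amount

$$\frac{w_thW}{h_t}\sum_{j=1}^{h_t}\Big|\sum_{i:\,t\in o_i}\bar z_iH_t(i,j)\Big|\ \le\ w_thW\Big(\sum_{i:\,t\in o_i}\bar z_i^2\Big)^{1/2}\le\ \Delta w_t\sqrt{\ell_t}.$$

The tags contribute at most bTW ≤ Δ ≤ ΔF. Hence $\|D\|_{\infty\to1}\le2\Delta F$ and $\|A-B\|_{\infty\to1}\le4\Delta F$. Lemma 1 completes the proof. ∎

**From summaries to selections.** The converse holds for arbitrary matrices with repeated rows, so changing the superedge weights cannot avoid it.

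*Lemma 3:* Let B be a real n × n matrix and let 1 ≤ b ≤ m. Suppose that either

(a) B has at most κ + m − b distinct rows, or

(b) T = 1 and every row of B occurs at least λ times.

Then $\|A-B\|_{\infty\to1}\ge\Delta F(b)/3$. If T = 1, then also $\|A-B\|_{2,1}\ge\Delta F(b)/3$.

*Proof:* Let M = A − B, and let ‖M‖ be the norm under consideration. We may assume ‖M‖ ≤ LTW, since otherwise the claim holds. For a class X, let $\bar M(u,X)$ be the average of M(u,v) over v ∈ X. If u and u′ have the same row in B, then

$$\bar M(u,X)-\bar M(u',X)=a(u,X)-a(u',X). \tag{3}$$

*Step 1: most vertices are represented accurately.* Say that u *fails* on X if $|\bar M(u,X)|>1/4$. For the first norm,

$$|X|\sum_u|\bar M(u,X)|=\|M\mathbf 1_X\|_1\le LTW,$$

so at most 4LTW/|X| vertices fail on X. For the second norm, with T = 1, the triangle inequality gives $|X|\,\|\bar M(\cdot,X)\|_2\le LW$. So at most $(4LW/|X|)^2$ vertices fail on X.

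In both cases at most $16L^2T$ vertices fail on any one class, and at most T/(8m) fail on any one anchor.

Call a vertex *anchored* if it fails on no anchor. At most T/4 vertices are not anchored. Thus the set $Q_i'$ of anchored vertices in $Q_i$ has size at least 3T/4.

Call a vertex a *witness* if it is not a probe and fails on no class. Fewer than λT vertices are not witnesses. In particular, every class contains a witness.

*Step 2: many probes share rows with witnesses.* If u and u′ share a row of B and neither fails on X, the integer on the right of (3) must be zero. By (P1), witnesses from different classes therefore have different rows. By (P2), anchored probes of different items have different rows.

Call item i *matched* if every vertex of $Q_i'$ shares its row with a witness. In case (a), the witnesses occupy at least κ distinct rows, and each unmatched item requires one further row of its own. So at least b items are matched. In case (b), every row of B is the row of a witness, so all items are matched.

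Let i be matched, and let $u\in Q_i'$ share its row with a witness u′. By (3) and (P2), u′ lies in an option class of i. Since T = 1 or i has only one option, we may take the same option $o_i$ for all $u\in Q_i'$. Then (3) and (P3) give

$$H_t(i,j)\,\bar M(u,Y_{t,j})\ge3/4\qquad\text{for all }u\in Q_i',\ t\in o_i,\ j\in[h_t]. \tag{4}$$

Keep exactly b matched items. Their options form a b-selection, with loads $\ell_t$.

*Step 3: the error pays for the selection.* Draw an independent sign $\xi_i$ for each kept item. Let z equal $\xi_i$ on $Q_i'$ and zero elsewhere. By (2) and (4),

$$\begin{aligned}\|M\|_{\infty\to1}&\ge\mathbb E\|z^\top M\|_1\ \ge\ \sum_{t,j}|Y_{t,j}|\ \mathbb E\Big|\sum_i\xi_i\sum_{u\in Q_i'}\bar M(u,Y_{t,j})\Big|\\&\ge\sum_tw_thW\cdot\frac{9T}{16\sqrt2}\sqrt{\ell_t}\ \ge\ \frac{\Delta F(b)}3.\end{aligned}$$

For the second norm, with T = 1, inequality (4) gives

$$\|M\|_{2,1}\ge\sum_{t,j}|Y_{t,j}|\,\|\bar M(\cdot,Y_{t,j})\|_2\ge\frac34\,\Delta\sum_tw_t\sqrt{\ell_t}\ge\frac{\Delta F(b)}3.\qquad∎$$

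*Proof of Thm. 5:* Vertices in a common supernode have equal rows in PAP. The lower bounds thus follow from Lemma 3 with B = PAP, together with (1). The upper bound in (i) follows from Lemma 2 and (1).

For the upper bound in (ii), take the partition of an optimal m-selection and split each class into pieces of size W. Option classes already have size W, and each has received at most one probe. The resulting refinement has $k_0$ parts of size W or W + 1, and Lemma 2 applies to it. ∎

## IV. Hard instances for summarization

It remains to produce gaps for F.

**Constraint systems.** Consider a list of μ constraints, with repetitions allowed. Each involves between 1 and q variables and has an explicit list of at most r allowed assignments.

Suppose that every variable is given a list of values. A constraint is *covered* if one of its allowed assignments takes all its values from these lists. The system is *R-sound* if lists of size at most R never cover more than μ/4 constraints.

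We turn the system into a load instance. Its items are the constraints, its resources are the pairs (variable, value), and its options are the allowed assignments. If variable x occurs in $d_x$ constraints, each resource (x, α) has weight $\lceil\sqrt{d_x}\rceil$.

A constraint with no allowed assignment yields no item, so m ≤ μ. If fewer items remain than the number b that a reduction below requires, the input is recognizably a no-instance. We may therefore assume that this does not happen.

*Lemma 4:* If some assignment satisfies at least b constraints, then F(b) ≤ 2qμ. If the system is R-sound and μ/2 ≤ b ≤ m, then $F(b)\ge\mu\sqrt R/4$.

*Proof:* For the first claim, pick b satisfied constraints with the options given by the assignment. Each variable x has at most one resource with nonzero load, and that load is at most $d_x$. The cost is at most $\sum_x2d_x\le2q\mu$.

For the second claim, take any b-selection. Put α on the list of x if $\ell_{(x,\alpha)}\ge d_x/R$. Since $\sum_\alpha\ell_{(x,\alpha)}\le d_x$, each list has size at most R.

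By soundness, at least μ/4 picked options contain an unlisted resource. So the unlisted resources have total load at least μ/4. Each unlisted resource t = (x, α) satisfies $w_t\sqrt{\ell_t}\ge\sqrt{d_x\ell_t}\ge\sqrt R\,\ell_t$. Summing over them proves the claim. ∎

Together, Lemma 4 and Theorem 5 with T = 1 give a gap of

$$\frac{\sqrt R}{768\,q} \tag{5}$$

above the threshold Θ = 16qμΔ.

**Almost polynomial gaps.** We use the main construction of Dinur, Harsha and Kindler [14], before its final sequential repetition. Its verifier uses O(log N) random bits and reads O(log N) proof bits in total, so its constraints can be listed explicitly.

*Fact 1 ([14]):* For some constant a ≥ 1, there is a polynomial-time reduction from SAT instances of size N to constraint systems of arity at most $(\log\log N)^a$. Satisfiable instances yield satisfiable systems. For unsatisfiable instances, no assignment satisfies more than a fraction $\nu=N^{-1/(\log\log N)^a}$ of the constraints.

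*Proof of Thms. 1 and 3:* Put $q=\lfloor(\log\log N)^a\rfloor$ and $R=(4\nu)^{-1/q}$. Suppose that lists of size at most R cover more than a quarter of the constraints. Choosing a random value from each nonempty list then satisfies, in expectation, more than a fraction $R^{-q}/4=\nu$. Hence no-instances are R-sound.

Apply Theorem 5 with T = 1, b = m = μ and k = κ. For Theorem 1, take W = max(λ, N). Then $N\le n\le N^{O(1)}$. The logarithm of (5) is $\Omega(\log N/(\log\log N)^{2a})$, which exceeds log g(n) when c ≥ 2a + 1 and N is large. Part (i) of Theorem 5 gives the claim.

The Sliding Scale Conjecture [15] gives Fact 1 with constant arity and $\nu=N^{-\Omega(1)}$. In that case (5) is $n^{\Omega(1)}$.

For Theorem 3, take $W=(k_0+\lambda+N)^{\lceil1/\delta\rceil}$. The graph still has polynomial size, and now $k_0,\lambda\le n^\delta$. Apply part (ii) of Theorem 5. ∎

**Additional supernodes.** Our graph needs O(qrμ) supernodes and tolerates μ/4 extra ones. We therefore want R to be nearly as large as r.

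A *projection game* consists of a distribution on the edges e = (u, x) of a bipartite graph, with a map $\pi_e$ from the labels of u to the labels of x for each edge. Its *value* is the maximum, over labelings, of the probability that $\pi_e$ sends the label of u to the label of x.

*Fact 2 (Minzer and Zheng [16]):* For all ζ, η > 0 and every sufficiently large power of two r, it is NP-hard to distinguish value at least 1 − η from value at most $r^{-(1-\zeta)}$ in projection games with alphabets of size at most r.

*Proof of Thm. 2:* Set ζ = min(δ/2, 1/4), q = ⌈2/ζ⌉ and η = 1/(8q). Let r be the largest power of two that is at most 1/(44qε), and take a game from Fact 2.

Sample a *star* by choosing u from its marginal distribution and then choosing q independent edges $e_1,\dots,e_q$ conditioned on u. The star is a constraint on the other endpoints $x_1,\dots,x_q$. An assignment is allowed if, for some label α of u, it gives each $x_j$ the value $\pi_{e_j}(\alpha)$. There are at most r allowed assignments.

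There are polynomially many stars, say K. List a star of probability ω exactly ⌊2Kω⌋ times. Then K ≤ μ ≤ 2K, and the share of the list occupied by any set of stars is at most twice its probability. In a yes-instance, some assignment therefore violates a share of at most 2qη = 1/4.

In a no-instance, put $R=r^{1-3\zeta}$ and consider lists of size at most R. Let $\rho_u$ be the maximum, over labels α of u, of the probability that a random edge e = (u, x) at u has $\pi_e(\alpha)$ on the list of x. Label each u by a maximizer and each x by a random element of its list. This shows that

$$\mathbb E\rho_u\le R\,r^{-(1-\zeta)}=r^{-2\zeta}.$$

So $\rho_u>r^{-\zeta}$ with probability at most $r^{-\zeta}$. For any other u, a union bound over its labels shows that a star at u is covered with probability at most $r\cdot r^{-\zeta q}\le1/r$. The covered share is thus at most $2(r^{-\zeta}+1/r)$, which is at most 1/4 for small ε. The system is R-sound.

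Apply Theorem 5 with T = 1, W = λ and $k=\kappa+m-\lceil3\mu/4\rceil$. Since k ≤ 11qrμ, we have εk ≤ μ/4. Hence $\lfloor(1+\varepsilon)k\rfloor=\kappa+m-b'$ for some b′ ≥ μ/2, and the gap (5) applies.

Finally r > 1/(88qε), so this gap is at least $\varepsilon^{-1/2+3\zeta/2}$ times a positive constant depending only on δ. It exceeds $\varepsilon^{-1/2+\delta}$ for small ε. ∎

**Large optimal error.** When T = 1, the optimum in Theorem 5(i) is at most 8LW ≤ n. To make it large we increase T, which requires items with a single option.

*Fact 3 (Manurangsi [17]):* There is a constant a such that, assuming ETH, no polynomial-time algorithm can distinguish the following cases for an N-vertex graph and an integer 2 ≤ s ≤ N. Either the graph has an s-clique, or every s vertices span at most $\nu\binom s2$ edges, where $\nu=N^{-1/(\log\log N)^a}$.

*Proof of Thm. 4:* Make each vertex a resource of weight 1. Make each edge an item whose only option is its pair of endpoints. Let $b=\binom s2$. We may assume m ≥ b, since otherwise there is no s-clique. An s-clique gives $F(b)\le s\sqrt{s-1}$.

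In the second case of Fact 3, put $R=\nu^{-1/2}/2$, which is at least 1 for large N. In any b-selection, at most sR vertices have load at least (s − 1)/R. These vertices span at most

$$\nu(sR)^2/2=s^2/8\le b/2$$

edges. To see this, average over their s-subsets, or extend them to an s-set if there are fewer than s. The remaining vertices therefore have total load at least b/2, and

$$F(b)\ge\frac b2\sqrt{\frac R{s-1}}=\frac{\sqrt R}4\,s\sqrt{s-1}.$$

Let $n_1=m+k_0\lambda$, and apply Theorem 5 with $T=Nn_1^{\lceil2/\delta\rceil}$, W = λT and k = κ + m − b. Then $n=n_1T$ is polynomial in N, and $k\le n_1\le n^\delta$. Also

$$\mathrm{OPT}_k\ge\Delta/12\ge T^2=n^2/n_1^2\ge n^{2-\delta}.$$

The gap is $\sqrt R/384$, which exceeds g(n) when c ≥ a + 1 and N is large. ∎

## V. Query answering

Suppose that queries are answered from the lifted matrix, and let M = A − PAP. The lower bounds extend to two other natural workloads. The proofs in Sect. IV leave room for any constant-factor loss in the gap.

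A *cut query* asks for the number of edges leaving a set S. The worst error on such queries is $\chi=\max_S|M(S,V\setminus S)|$.

*Corollary 1:* Theorems 1–4 hold with χ in place of the cut-norm error.

*Proof:* It suffices to show that $\chi\le\|M\|_\square\le30\chi$. The first inequality is immediate.

Write f(S) = M(S, V∖S). For disjoint S and S′, we have $2M(S,S')=f(S)+f(S')-f(S\cup S')$, so |M(S,S′)| ≤ 3χ/2.

Let $M_0$ be M with its diagonal set to zero. For arbitrary S, S′ and a uniformly random X ⊆ V, we have $M_0(S,S')=4\,\mathbb E\,M(S\cap X,S'\setminus X)$. Hence $\|M_0\|_\square\le6\chi$.

The diagonal entries of M are nonpositive, and the block of M on each supernode $V_i$ sums to zero. Let z assign one independent random sign to each supernode. By (1),

$$\sum_v|M(v,v)|=\sum_iM_0(V_i,V_i)=\mathbb E\,z^\top M_0z\le24\chi.$$

Adding the two bounds proves the claim. ∎

A *neighborhood query* asks for the adjacency vector of a vertex. The Euclidean error of the answer, summed over all vertices, is $\|M\|_{2,1}$.

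*Corollary 2:* Theorems 1–3 hold with $\|M\|_{2,1}$ in place of the cut-norm error.

*Proof:* These theorems use T = 1. The upper bounds follow from Lemma 2 and $\|M\|_{2,1}\le\sqrt2\,\|M\|_{\infty\to1}$. The lower bounds are the second conclusion of Lemma 3. ∎

This last error is easy to evaluate and always lies between the ℓ₂ and ℓ₁-reconstruction errors. Both of those admit constant-factor approximations [1].

## VI. Conclusions

Unless P = NP, the constant-factor guarantees for reconstruction error do not extend to the cut norm, to cut queries, or to Euclidean neighborhood queries. Each of these errors can encode a concave cost that rewards a summary for concentrating its mistakes.

We have proved lower bounds only. Our polynomial gap depends on the Sliding Scale Conjecture, and our result for large optimal error depends on ETH. We leave open whether P ≠ NP suffices for either.
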